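# On Recovering Overcomplete Binary Factors from Exact and Noisy Gram Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When are $N$ random sign vectors in dimension $d$ determined by the sum of their outer products? Existing guarantees require $N<d$, so that the vectors can be found in the range of the sum. This paper proves that the limit is $N=\Theta(d\log d)$. It also proves that recovery is stable under noise. In extensive-rank matrix factorisation with $N=\alpha d$, the factors can be estimated at a finite signal-to-noise ratio for every $\alpha$, and the ratio required grows as $2^{\Theta(\alpha)}$. Both results rest on a rigidity theorem for maps of the hypercube that preserve additive relations.

## 1. Introduction

Binary data $x_1,\dots,x_N\in\{\pm1\}^d$ are often observed only through the Gram matrix $G=\sum_i x_ix_i^\top$. This is the weight matrix of a Hopfield network, the sufficient statistic of a zero-field Ising model, and the table of pairwise correlations of a data set. Recovering the $x_i$ from $G$ is the symmetric binary matrix factorisation problem. Whether its solution is unique decides whether latent factors are meaningful, and whether releasing $G$ discloses the records.

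Real factors cannot be recovered, because any rotation of the factor matrix leaves $G$ unchanged. Binary factors can also be ambiguous. Up to sign, $\{\pm1\}^4$ contains four vectors of even parity and four of odd parity, and both families have Gram matrix $4I$.

For random factors with $N$ below $d$, such ambiguities are excluded by showing that the range of $G$ contains no other sign vectors. That argument fails once $G$ has full rank. Yet $G$ has order $d^2\log d$ bits of information, which leaves room for order $d\log d$ vectors. Can that many be recovered?

This paper shows that they can. Its contributions are the following.

- **The order of the identifiability threshold.** With high probability, random factors are unique when $N\le c\,d\log_2 d$, and are not unique when $N\ge(\frac14+\varepsilon)d\log_2 d$. The uniqueness result also covers products of two different sign matrices (Theorem 3.7).
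- **Stability.** Any fixed fraction less than one of the entries can be recovered under adversarial noise of relative size $2^{-O(1+N/d)}$ (Theorem 4.2).
- **Factorisation at every extensive rank.** Under Gaussian noise and $N=\alpha d$, recovery is possible at a finite signal-to-noise ratio. The upper and lower bounds match up to a constant in the exponent for $\alpha\geq 1$ (Corollary 4.3).
- **A rigidity theorem.** A map of the hypercube that preserves additive relations and loses $\kappa$ bits of entropy is within $O(\kappa)$ of a signed permutation (Theorem 3.3).

The results are information-theoretic. No efficient algorithm is claimed, and the best constant $c$ is not determined.

Section 2 defines the problem. Section 3 treats exact observations and Section 4 treats noisy ones. Each first characterises the competing factorisations and then rules them out. Section 5 lists open questions, and the Appendix proves a counting lemma.

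### 1.1 Existing Work

Kueng and Tropp (2021) prove uniqueness, with an efficient algorithm, under a condition that forces $N=O(\sqrt d)$. Odlyzko (1988) showed that the span of $N\le d-10d/\ln d$ random sign vectors typically contains no others. Kahn, Komlós and Szemerédi (1995) extended this to $N\le d-C$. Slawski, Hein and Lutsik (2013) apply this line of work to binary factorisation, and Chen et al. (2022) treat sparse factors, also with $N<d$. To our knowledge, no uniqueness theorem for random factors was known for $N\ge d$.

The noisy problem with $N$ proportional to $d$ has mainly been studied through statistical physics (Maillard et al., 2022; Camilli and Mézard, 2023). Using simulations and mean-field theory, Barbier et al. (2024) predict a phase in which binary factors can be estimated. Corollary 4.3 proves that such estimation is possible at every aspect ratio. It does not locate the predicted transition.

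Goldt et al. (2023) study the reconstruction of memories from Hebbian weights at low rank. In privacy, Kasiviswanathan et al. (2010) recover one secret attribute from marginals when the other attributes are known. Here every attribute is unknown. Our impossibility result is a counting argument of the kind used for genomic data by Zhou et al. (2011).

The proofs borrow several ideas. Lemma 3.4 is the coin-weighing argument of Erdős and Rényi (1963). Grouping matrices by their largest atom and counting each group is standard in random matrix theory (Kahn et al., 1995; Ferber et al., 2021). Lemma A.1 is a variant of the anticoncentration theorem of Rao and Yehudayoff (2022). Conditioning on a random set of coordinates is a form of pinning (Montanari, 2008).

The closest precedent for Theorem 3.3 is due to Aaronson and Nguyen (2016). They study orthogonal matrices that preserve an inverse-polynomial fraction of the cube. We need nonlinear maps and exponentially small fractions.

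### 1.2 Preliminaries

**General notation:** Throughout, $N\ge2$ and $Q=\{\pm1\}^N$. Logarithms and the entropy $H$ are in base two, and $h$ is the binary entropy function. Hamming distance is $d_H$, the entrywise product is $\odot$, and $z_S$ is the restriction of $z$ to coordinates in $S$. The letter $P$ denotes an $N\times N$ signed permutation matrix. Constants are absolute unless indicated otherwise.

**Elementary facts:** The sum and the difference of two i.i.d. signs each have entropy at most $3/2$. An affine subspace of dimension $r$ contains at most $k^r$ vectors with entries in a given $k$-element set, because some $r$ coordinates determine the rest.

**Anticoncentration** (Erdős, 1945): If $y\in\mathbb Z^N$ has $s$ nonzero entries and $u$ is uniform on $Q$, then
$$\max_t\Pr(\langle y,u\rangle=t)\le\binom{s}{\lfloor s/2\rfloor}2^{-s}\le(s+1)^{-1/2}.\tag{1}$$

**Transportation** (Marton, 1986): If $x\in\{\pm1\}^n$ has $H(x)\ge n-D$ and $f$ is $1$-Lipschitz for $d_H$, then
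$$|\mathbb Ef(x)-\mathbb E_{\rm uniform}f|\le\sqrt{nD}.\tag{2}$$

**Polynomial Freiman–Ruzsa theorem** (Gowers, Green, Manners and Tao, 2025, Theorem 1.8): Let $z,z'$ be i.i.d. in $\mathbb F_2^n$. There is a subgroup $\Gamma$ such that the coset $\sigma=z+\Gamma$ satisfies
$$H(\sigma)+\big(\dim\Gamma-H(z\mid\sigma)\big)\le11\big(H(z+z')-H(z)\big).\tag{3}$$
This is their entropic theorem with both variables distributed as $z$. The left side is twice the Ruzsa distance from $z$ to the uniform law on $\Gamma$, and both of its terms are nonnegative.

## 2. Observation Model and Recovery Goal

### 2.1 Observation Model

The factor matrix $X$ is uniform on $\{\pm1\}^{N\times d}$. Its rows are the vectors $x_i$ and its columns lie in $Q$. In the exact model one observes $X^\top X$. In the Gaussian model one observes
$$M=\sqrt{\lambda/d}\;X^\top X+Z,\tag{4}$$
where $Z$ is symmetric, with zero diagonal and independent standard normal entries above it.

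### 2.2 Recovery Goal

Reordering or negating rows does not change $X^\top X$, so recovery is defined up to these operations.

**Definition 2.1.** A sign matrix $X$ is *identifiable* if every sign matrix $Y$ with $Y^\top Y=X^\top X$ has the form $PX$. The *error* $\operatorname{dist}(X,Y)$ is the minimum over $P$ of the fraction of entries in which $X$ and $PY$ differ.

**Example (pairwise counts).** Let $a_1,\dots,a_N\in\{0,1\}^d$ be uniform records, and release $N$ and $\sum_i a_ia_i^\top$. For independent uniform signs $s_i$, the rows $s_i(1,2a_i-\mathbf 1)$ form a uniform sign matrix whose Gram matrix is determined by the release. If this matrix is identifiable, dividing each row by its first entry recovers all the records, up to order.

## 3. Recovering Factors from Exact Products

The proof works with columns. Suppose $Y^\top Y=X^\top X$, and let $U,V$ be the first $a$ columns of $X,Y$. Every other pair $(u,v)$ of corresponding columns satisfies
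$$U^\top u=V^\top v.\tag{5}$$
For $a$ of order $N/\log N$, the map $U^\top$ is injective on small integer vectors. Then $v$ determines $u$, and sums and differences of $v$'s determine those of the $u$'s. We show that this restricts $V$ so severely that a wrong choice cannot account for all the remaining columns.

### 3.1 Characterisation of Competing Factors

**Definition 3.1.** Let $z=(u,v)$ be random in $Q\times Q$, with an independent copy $z'=(u',v')$. Call $z$ *$\kappa$-additive* if $H(u)\ge N-\kappa$ and
$$H(u\mid v),\quad H(u+u'\mid v+v'),\quad H(u-u'\mid v-v')\ \le\ \kappa.$$

Sums here are over the integers. The definition implies
$$H(z)\ge N-\kappa,\qquad H(v)\ge N-2\kappa,\qquad H(z\pm z')\le\tfrac32N+\kappa.\tag{6}$$

**Example (Hadamard blocks).** Take the $4\times4$ Hadamard matrix with even-parity rows and divide it by two. It maps odd-parity sign vectors to sign vectors. Apply it to $\kappa$ disjoint blocks of a vector $u$ that is uniform subject to odd parity in each block, and call the result $v$. Then $(u,v)$ is $\kappa$-additive. Each of the $4\kappa$ affected coordinates of $u$ has correlation at most $1/2$ in absolute value with every coordinate of $v$. Hence $\mathbb E\,d_H(u,Pv)\ge\kappa$ for all $P$.

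Theorem 3.3 shows that this example is extremal up to a constant. We first show how to choose the signs of $P$ once a permutation has been found.

**Lemma 3.2.** *Let $z$ be $\kappa$-additive. Partition $[N]=K\cup L$ and let $\pi$ permute $K$. Put $\xi=u\odot v$, $\zeta=(u_jv_{\pi(j)})_{j\in K}$ and $z_L=(u_L,v_L)$. There is $s\in\{\pm1\}^K$ such that*
$$\sum_{j\in K}\Pr(u_j\ne s_jv_{\pi(j)})\le4H(\zeta\mid z_L)+4H(\xi_L)+6\kappa.$$

*Proof.* Let $k=|K|$ and $T=(z+z',z_L,z'_L)$. Describe $T$ by giving $v_K+v'_K$, $v_L$, $v_L'$, $\xi_L$, $\xi_L'$ and then $u+u'$. This shows $H(T)\le\frac32k+2|L|+2H(\xi_L)+\kappa$. By (6),
$$H(z,z'\mid T)\ge k/2-2H(\xi_L)-3\kappa.$$

Now reveal $\zeta,\zeta'$ as well as $T$. The four signs $u_j,u'_j,v_{\pi(j)},v'_{\pi(j)}$ are determined unless both $u_j\ne u_j'$ and $v_{\pi(j)}\ne v'_{\pi(j)}$. In that case one more bit determines them. The number of such $j$ is
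$$\tfrac12\big(d_H(u_K,u'_K)+d_H(v_K,v'_K)-d_H(\zeta,\zeta')\big).$$
Two i.i.d. signs differ with probability at most $1/2$, so
$$H(z,z'\mid T)\le2H(\zeta\mid z_L)+\tfrac12\big(k-\mathbb E\,d_H(\zeta,\zeta')\big).$$
Comparing the two estimates bounds $\mathbb E\,d_H(\zeta,\zeta')$ by the claimed quantity. Take $s$ to be the best fixed value of $\zeta'$. ∎

**Theorem 3.3 (Rigidity).** *If $(u,v)$ is $\kappa$-additive, there is a signed permutation $P$ such that*
$$\mathbb E\,d_H(u,Pv)=O(\kappa)\qquad\text{and}\qquad H(u-Pv)=O(\kappa).$$

*Proof.* Choose $P$ to minimise $\mathbb E\,d_H(u,Pv)$. Replacing $v$ by $Pv$ preserves the hypothesis, so assume $P=I$.

**Step 1: passing to a subgroup.** Let $\chi=z\odot z'$. Each of $z+z'$ and $z-z'$ determines $\chi$, and together they determine $(z,z')$. Submodularity of entropy and (6) give $2H(z)+H(\chi)\le3N+2\kappa$. Therefore
$$I(z;\chi)=H(\chi)-H(z)\le5\kappa.$$
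Identify $(Q\times Q,\odot)$ with $\mathbb F_2^{2N}$ and apply (3). The resulting $\Gamma,\sigma$ satisfy $H(\sigma)\le55\kappa$ and $H(z\mid\sigma,\chi)\ge\dim\Gamma-60\kappa$. For an $\mathbb F_2$-linear map $\phi$, it follows that
$$H(\phi z)\le\dim\phi(\Gamma)+55\kappa,\qquad H(\phi z\mid\chi)\ge\mathbb E\dim\phi(\Gamma)-60\kappa.\tag{7}$$
In the second inequality $\phi$ may depend on $\chi$. It holds because $(\sigma,\chi,\phi z)$ confines $z$ to a coset of $\Gamma\cap\ker\phi$.

Let $\mathcal U,\mathcal V$ be the disjoint sets indexing the coordinates of $u,v$. For $S\subseteq\mathcal U\cup\mathcal V$, let $r(S)$ be the dimension of the projection of $\Gamma$ onto $S$. This is a matroid rank function. By (6) and (7), both $r(\mathcal U)$ and $r(\mathcal V)$ are at least $N-57\kappa$. Hence
$$r(S)\ge\max(|S\cap\mathcal U|,|S\cap\mathcal V|)-57\kappa.\tag{8}$$
The function $\psi(S)=r(S)-|S|/2+57\kappa$ is thus nonnegative and submodular. In particular, both $\psi(S\cap S')$ and $\psi(S\cup S')$ are at most $\psi(S)+\psi(S')$.

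Let $A=\{i:\chi_i=1\}$. Knowing $z+z'$ is equivalent to knowing $(\chi,z_A)$, and knowing $z-z'$ is equivalent to knowing $(\chi,z_{A^c})$. Since $H(\chi)\ge H(z)$, (6) gives
$$H(z_A\mid\chi)+H(z_{A^c}\mid\chi)\le N+4\kappa.$$
Applying (7) to these two projections yields
$$\mathbb E\psi(A)\le\mathbb E[\psi(A)+\psi(A^c)]=O(\kappa).\tag{9}$$

**Step 2: removing coordinates that already agree.** Put $\xi=u\odot v$ and
$$L=\{j:\Pr(\xi_j=-1)\le1/4\},\qquad K=[N]\setminus L,\qquad k=|K|.$$
Let $r_0$ be the dimension of the image of $\Gamma$ under $z\mapsto\xi_L$. Choose $r_0$ of these coordinates that are linearly independent on $\Gamma$. By (7), their entropy is at least $r_0-60\kappa$. It is also at most $h(1/4)r_0$. Thus $r_0=O(\kappa)$, and (7) gives
$$H(\xi_L)=O(\kappa).\tag{10}$$

Let $\Lambda$ index the $2|L|$ coordinates of $(u_L,v_L)$. Then $r(\Lambda)\le|L|+r_0$, so $\psi(\Lambda)=O(\kappa)$. On the remaining coordinates $\mathcal U'=\mathcal U\setminus\Lambda$ and $\mathcal V'=\mathcal V\setminus\Lambda$, define the contracted rank
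$$r'(S)=r(S\cup\Lambda)-r(\Lambda).$$
By (8),
$$r'(S)\ge\max(|S\cap\mathcal U'|,|S\cap\mathcal V'|)-O(\kappa).\tag{11}$$

We claim that $k=O(\kappa)$. Suppose instead that $k\ge1$ and $\kappa\le\varepsilon k$, where $\varepsilon$ is a sufficiently small absolute constant. The next two steps produce a better signed permutation than $I$.

**Step 3: the rank of a random set.** Form $I_p\subseteq\mathcal V'$ and $J_q\subseteq\mathcal U'$ by including elements independently with probabilities $p$ and $q$. Put $\Phi(p,q)=\mathbb E\,r'(I_p\cup J_q)$ and $t=2^{-8}$. We show that
$$\Phi(p,q)=k(p+q-pq)+O(\sqrt\varepsilon\,k)\tag{12}$$
whenever at least one of $p,q$ belongs to $\{0,t,2t,4t\}$.

The case $p=0$ follows from (11). For $p=2^{-\ell}$ with $\ell\le8$, take independent copies $A_1,\dots,A_\ell$ of $A$ and set $S=(\bigcap_iA_i)\setminus\Lambda$. Then
$$r'(S)-|S|/2=\psi(S\cup\Lambda)-\psi(\Lambda)\le\sum_i\psi(A_i).$$
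By (9) and (11), the two nonnegative quantities $r'(S)-r'(S\cap\mathcal U')$ and $r'(S)-r'(S\cap\mathcal V')$ have total expectation $O(\kappa)$. By submodularity, adjoining $J_q$ to both sets in either difference cannot increase it. Using (11) again,
$$\mathbb E\,r'\big((S\cap\mathcal V')\cup J_q\big)=\mathbb E\big|(S\cap\mathcal U')\cup J_q\big|+O(\kappa).$$

After averaging over $J_q$, each side is the expectation of a $1$-Lipschitz function of $\ell k$ signs. These are the $\ell$ copies of $\chi_{\mathcal V'}$ on the left and of $\chi_{\mathcal U'}$ on the right. Each collection has entropy at least $\ell(k-2\kappa)$, because $H(\chi_{\mathcal V'})\ge H(v_K)\ge k-2\kappa$, and likewise for $u$.

By (2), replacing these signs by uniform ones changes each side by $O(\sqrt{k\kappa})$. The two expectations become $\Phi(p,q)$ and $k(p+q-pq)$. The same argument with $\mathcal U'$ and $\mathcal V'$ exchanged completes the proof of (12).

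**Step 4: finding a matching.** Let $B=I_p\cup J_q$. Call $i,j$ *parallel* if
$$r'(B\cup\{i\})=r'(B\cup\{j\})=r'(B\cup\{i,j\})=r'(B)+1.$$
Equivalently, coordinates $i$ and $j$ are the same nonzero linear functional on the subgroup $\Gamma_0\subseteq\Gamma$ of elements that are trivial on $B\cup\Lambda$. For a parallel class $\mathcal C$, write $a_{\mathcal C}=|\mathcal C\cap\mathcal V'|$ and $b_{\mathcal C}=|\mathcal C\cap\mathcal U'|$.

The second difference of a rank function in two distinct elements is $-1$ when they are parallel and $0$ otherwise. Differentiating $\Phi$ therefore gives
$$\mathbb E\sum_{\mathcal C}a_{\mathcal C}b_{\mathcal C}=-(1-p)(1-q)\Phi_{pq},\qquad
\mathbb E\sum_{\mathcal C}a_{\mathcal C}(a_{\mathcal C}-1)=-(1-p)^2\Phi_{pp},$$
and the analogous identity for $b_{\mathcal C}$ and $\Phi_{qq}$. In particular, all three second derivatives are nonpositive.

For nonnegative integers $a,b$,
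$$ab-a(a-1)-b(b-1)=1-\tfrac12\big[(a-b)^2+(a-1)^2+(b-1)^2\big]\le\mathbf 1\{a,b\ge1\}.$$
So the number $n(B)$ of classes meeting both sides satisfies
$$\mathbb E\,n(B)\ge-(1-p)(1-q)\Phi_{pq}+\Phi_{pp}+\Phi_{qq}.$$

Average this over $(p,q)\in[t,2t]^2$. Applying (12) at the four corners shows that $-\Phi_{pq}$ has average $k+O(\sqrt\varepsilon k)$. Concavity in $p$ and (12) give
$$\int_t^{2t}-\Phi_{pp}\,dp\le\frac{\Phi(t,q)-\Phi(0,q)}t-\frac{\Phi(4t,q)-\Phi(2t,q)}{2t}=O(\sqrt\varepsilon k),$$
and similarly for $\Phi_{qq}$. Also $\mathbb E|B|\le4tk$. Hence some fixed $B$ satisfies
$$|B|+k-n(B)\le\big(8t+O(\sqrt\varepsilon)\big)k.$$

From each class meeting both sides, match one coordinate of $u$ to one of $v$. Extend the matching to a permutation $\pi$ of $K$. Given $(\sigma,z_\Lambda,z_B)$, the vector $z$ lies in a known coset of $\Gamma_0$, so the $n(B)$ matched products $u_jv_{\pi(j)}$ are determined. In the notation of Lemma 3.2,
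$$H(\zeta\mid z_L)\le H(\sigma)+|B|+k-n(B)\le\big(8t+O(\sqrt\varepsilon)\big)k.$$
That lemma and (10) give a signed permutation of $K$ with at most $(\frac18+O(\sqrt\varepsilon))k$ expected disagreements. The identity has more than $k/4$ on $K$. For small $\varepsilon$ this contradicts the choice of $P$, so $k=O(\kappa)$.

**Step 5: conclusion.** We now have $H(\xi)\le H(\xi_L)+k=O(\kappa)$. Apply Lemma 3.2 again, with $K=[N]$ and $\pi$ the identity. Minimality of $P$ gives $\mathbb E\,d_H(u,v)=O(\kappa)$. Finally, $u-v$ is determined by $\xi$ and one sign per disagreement, so $H(u-v)=O(\kappa)$. ∎

The linear dependence on $\kappa$ is what permits exact recovery. It makes the theorem informative even for competitors that differ from $X$ in only a few entries.

### 3.2 Recovering the Factors

Call $U\in\{\pm1\}^{N\times a}$ *separating* if $U^\top y\ne0$ for every nonzero $y\in\{0,\pm1,\pm2\}^N$.

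**Lemma 3.4.** *There is $C_1$ such that, for $a\ge C_1N/\log N$, a uniform $U$ is separating with probability at least $1-2^{-a/4}$.*

*Proof.* By (1), the failure probability is at most $\sum_{s=1}^N(4eN/s)^s(s+1)^{-a/2}$. Considering $s\le\sqrt N$ and $s>\sqrt N$ separately shows that
$$s\log(4eN/s)=O(N/\log N)\cdot\log(s+1).$$
For large $C_1$ the sum is at most $\sum_{s\ge1}(s+1)^{-a/3}\le2^{-a/4}$. ∎

For $\Delta\in\{0,\pm1\}^{N\times a}$, write $\rho(\Delta)=\max_t\Pr(\Delta^\top u=t)$, with $u$ uniform on $Q$. Given $U$, define
$$A_V=\{u\in Q:U^\top u\in V^\top Q\}.$$
These are the columns for which the competitor $V$ can solve (5). Note that $A_{PV}=A_V$.

**Lemma 3.5.** *There is $c_0>0$ such that, if $U$ is separating, then for every $V\in\{\pm1\}^{N\times a}$ there is $P$ with*
$$2^{-N}|A_V|\le\rho\big(\tfrac12(U-PV)\big)^{c_0}.$$

*Proof.* Assume $A_V$ is nonempty and write $|A_V|=2^{N-\kappa}$. Draw $u$ uniformly from $A_V$ and choose $v$ satisfying (5). Since $U$ is separating, $v$ determines $u$ and $v\pm v'$ determines $u\pm u'$. Thus $(u,v)$ is $\kappa$-additive.

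By Theorem 3.3, there are $P$ and $y$ such that $u-Pv=y$ with probability at least $2^{-C\kappa}$. On this event, (5) becomes $(U-PV)^\top u=-(PV)^\top y$. At least a $2^{-(C+1)\kappa}$ fraction of $Q$ solves this equation. Take $c_0=1/(C+1)$. ∎

The last ingredient says that few matrices have a large atom. It is proved in the Appendix.

**Lemma 3.6.** *For $m\ge1$, at most $2^{O(m(a+N/\log N))}$ matrices $\Delta\in\{0,\pm1\}^{N\times a}$ satisfy $\rho(\Delta)\ge2^{-m}$.*

**Theorem 3.7.** *There are absolute constants $C,c>0$ for which the following hold.*

*(a) Let $d\ge CN/\log N$, and let $X,W$ be independent uniform sign matrices with $N$ rows and at least $d$ columns each. With probability at least $1-2^{-cd}$, every pair of sign matrices of the same sizes with $Y^\top W'=X^\top W$ has the form $(Y,W')=(PX,PW)$.*

*(b) If $d\ge CN/\log N$, a uniform $X\in\{\pm1\}^{N\times d}$ is identifiable with probability at least $1-2^{-cd}$. In particular, this holds for $N\le c\,d\log d$ and large $d$.*

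*(c) For fixed $\varepsilon>0$ and $N\ge(\frac14+\varepsilon)d\log d$, the probability that $X$ is identifiable tends to zero as $d\to\infty$.*

*Proof.* (a) Let $U$ be the first $a=\lfloor d/C_2\rfloor$ columns of $X$. We choose $C_2$ below, and then take $C$ large enough that $a\ge C_1N/\log N$. Condition on a separating $U$.

A competing factorisation supplies a matrix $V$, the first $a$ columns of $Y$, such that every column of $W$ lies in $A_V$. For fixed $V$ this has probability at most $(2^{-N}|A_V|)^d$.

To each orbit $\{PV\}$ other than that of $U$, Lemma 3.5 assigns a nonzero matrix $\Delta=\frac12(U-PV)$. Distinct orbits receive distinct matrices, and every nonzero $\Delta$ has $\rho(\Delta)\le1/2$. Group these matrices according to $2^{-m-1}<\rho(\Delta)\le2^{-m}$. By Lemma 3.6, the probability that any such orbit survives is at most
$$\sum_{\Delta\ne0}\rho(\Delta)^{c_0d}\le\sum_{m\ge1}2^{O(ma)-c_0md}\le2^{-a},$$
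provided $C_2$ is large.

Outside this event $V=PU$ for some $P$. Applying $P^{-1}$ to both competing factors, assume $V=U$. Then $U^\top W'=U^\top W$, so $W'=W$. If $W$ is also separating, $W^\top Y=W^\top X$ gives $Y=X$. By Lemma 3.4, the total failure probability is at most $3\cdot2^{-a/4}\le2^{-cd}$.

(b) Split the columns of $X$ into two halves. Apply (a) to the off-diagonal block of $X^\top X$ and adjust the constants.

(c) An ambiguity among some of the rows is an ambiguity for the whole matrix. It therefore suffices to take $N=\lceil(\frac14+\varepsilon)d\log d\rceil$.

By Hoeffding's inequality, with probability at least $1-1/d$ all off-diagonal Gram entries have magnitude at most $\sqrt{6N\ln d}$. There are at most $(54N\ln d)^{d^2/4}$ such Gram matrices. Each comes from at most $2^NN!$ identifiable matrices. The probability of identifiability is thus at most
$$1/d+2^{-Nd}\,2^NN!\,(54N\ln d)^{d^2/4}=1/d+2^{-(\varepsilon-o(1))d^2\log d}.\qquad∎$$

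The weights of a Hopfield network therefore determine a superlinear number of random patterns exactly. By the example in Section 2, the pairwise counts of $d$ binary attributes also determine order $d\log d$ uniform records, without any auxiliary information.

## 4. Recovering Factors from Noisy Products

With noise, (5) holds only approximately. Definition 3.1 already allows this, since it asks only for small conditional entropies.

### 4.1 Characterisation of Competing Factors

Call a relation $R\subseteq Q\times Q$ *$\eta$-consistent* if the following holds for each choice of sign. Whenever $(u_i,v_i)\in R$ for $i=1,\dots,4$ and $v_1\pm v_2=v_3\pm v_4$, the vectors $u_1\pm u_2$ and $u_3\pm u_4$ differ in at most $\eta N$ coordinates.

**Lemma 4.1.** *For every $\beta>0$ there are $\varepsilon,\eta\in(0,1/2)$ such that every $\eta$-consistent $R$ admits a signed permutation $P$ for which*
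$$B_P=\{u:\ d_H(u,Pv)>\beta N\text{ for some }v\text{ with }(u,v)\in R\}$$
*has at most $2^{(1-\varepsilon)N}$ elements.*

*Proof.* Choose $\eta$ with $h(\eta)+\eta\le\varepsilon$. For any law on $R$, counting Hamming balls bounds the three conditional entropies in Definition 3.1 by $\varepsilon N$. So every law on $R$ with $H(u)\ge(1-\varepsilon)N$ is $\varepsilon N$-additive.

We may assume that the projection of $R$ onto $u$ has more than $2^{(1-\varepsilon)N}$ elements. Let $\mu_0$ be a law on $R$ with $u$ uniform on this projection. Theorem 3.3 gives $P$ with $\mathbb E_{\mu_0}d_H(u,Pv)=O(\varepsilon N)$.

Suppose $B_P$ is too large. Let $\mu_1$ draw $u$ uniformly from $B_P$, with a partner $v$ satisfying $d_H(u,Pv)>\beta N$. By concavity of entropy, $(\mu_0+\mu_1)/2$ is $\varepsilon N$-additive. Hence some $P'$ satisfies $\mathbb E_{\mu_i}d_H(u,P'v)=O(\varepsilon N)$ for both $i=0,1$.

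The function $v\mapsto d_H(Pv,P'v)$ is $2$-Lipschitz and has expectation $O(\varepsilon N)$ under $\mu_0$. Under both laws, $H(v)\ge(1-2\varepsilon)N$. By (2), its expectation under $\mu_1$ is $O(\sqrt\varepsilon N)$. The triangle inequality now gives $\beta N<O(\sqrt\varepsilon N)$, which is false for small $\varepsilon$. ∎

### 4.2 Recovering the Factors

**Theorem 4.2.** *For every $\delta\in(0,1/2)$ there is $C_\delta$ with the following property. Suppose $d\ge C_\delta$ and*
$$\tau:=2^{-C_\delta(1+N/d)}\sqrt N\ \ge\ 1.$$
*With probability at least $1-2^{-N}$ over $X$, every sign matrix $Y$ satisfying $\|Y^\top Y-X^\top X\|_F\le\tau d$ has $\operatorname{dist}(X,Y)\le\delta$.*

*Proof.* Put $\beta=\delta/4$ and take $\varepsilon,\eta$ from Lemma 4.1. Set $a=\lfloor\varepsilon\beta d/4\rfloor$ and $T=\tau\sqrt{2/\beta}$. Fix $\lfloor d/a\rfloor$ disjoint blocks of $a$ columns. The assumptions make both $N$ and $d$ as large as needed in terms of $\delta$. We impose two events on each block $U$ of $X$.

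The first event is that $\|U^\top y\|_2>4T\sqrt a$ for all $y\in\{0,\pm2,\pm4\}^N$ with more than $\eta N$ nonzero entries. If this fails for $y$, at least half the entries of $U^\top y$ lie in $[-6T,6T]$. By (1), the failure probability is at most
$$5^N\,2^a\left(\frac{13T}{\sqrt{\eta N}}\right)^{a/2}\le2^{-2N-d}$$
for large $C_\delta$. On this event, the relation
$$R_V=\{(u,v):\|U^\top u-V^\top v\|_2\le T\sqrt a\}$$
is $\eta$-consistent for every $V\in\{\pm1\}^{N\times a}$, by the triangle inequality. Let $P_V$ and $B_V$ be the signed permutation and exceptional set given by Lemma 4.1.

The second event is that, for every $V$, at most $\beta d$ columns of $X$ outside the block lie in $B_V$. These columns are independent of $U$. The failure probability is at most
$$2^{Na}\,2^d\,2^{-\varepsilon N\beta d}\le2^{-2N-d}.$$
Both events hold for all blocks with probability at least $1-2^{-N}$.

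Now take $Y$ as in the statement. By averaging, some pair of corresponding blocks $U,V$ satisfies
$$\|U^\top X-V^\top Y\|_F^2\le2\tau^2ad=\beta T^2ad.$$
All but $\beta d$ pairs of corresponding columns therefore lie in $R_V$. Discard the exceptions, the block itself, and the columns in $B_V$. This removes at most $3\beta d$ columns. In each remaining column, $X$ and $P_VY$ differ in at most $\beta N$ entries. Hence $\operatorname{dist}(X,Y)\le4\beta=\delta$. ∎

**Corollary 4.3.** *Consider (4) with $\lambda$ fixed and $N/d\to\alpha\in(0,\infty)$, and fix $\delta\in(0,1/2)$. There is $C'_\delta$ such that an estimator with error at most $\delta$, with probability tending to one,*

- *exists if $\alpha\lambda\ge2^{C'_\delta(1+\alpha)}$;*
- *does not exist if $1+\alpha\lambda<2^{4\alpha(1-h(\delta))}$.*

*Proof.* Let $\widehat X$ minimise $\|M-\sqrt{\lambda/d}\,Y^\top Y\|_F$ over sign matrices $Y$. With probability tending to one,
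$$\|\widehat X^\top\widehat X-X^\top X\|_F\le2\sqrt{d/\lambda}\,\|Z\|_F\le3d\sqrt{d/\lambda}.$$
For large $C'_\delta$ this is at most $\tau d$, so Theorem 4.2 applies.

Conversely, at most $2^NN!\,2^{h(\delta)Nd}$ matrices lie within error $\delta$ of any estimate. By Fano's inequality, successful recovery requires $I(X;M)\ge(1-h(\delta)-o(1))Nd$. Each off-diagonal entry of $M$ is the output of a Gaussian channel with input variance $\lambda N/d$. Thus $I(X;M)\le\frac14d^2\log(1+\lambda N/d)$. Comparing the bounds proves the claim. ∎

## 5. Conclusion and Future Directions

Random binary factors remain identifiable after their Gram matrix reaches full rank, up to $\Theta(d\log d)$ components. At load $\alpha=N/d\geq 1$, approximate recovery requires and is achieved by $\Theta(\alpha)$ bits of precision per Gram entry.

We conjecture that the constant $1/4$ in Theorem 3.7(c) is sharp. The present proof does not reach it, because Theorem 3.3 is informative only when the entropy loss is a small fraction of $N$. Other open questions are efficient recovery for $N\ge d$, biased or correlated factors, and whether moments of order $k$ identify $\Theta(d^{k-1}\log d)$ vectors.

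## Appendix A. Proof of Lemma 3.6

We first bound the number of linear forms that are concentrated on a given dense subset of the cube.

**Lemma A.1.** *Let $A\subseteq Q$ have density at least $2^{-m}$, let $u$ be uniform on $A$, and let $t\in\mathbb Z$. The set*
$$\mathcal Y=\{y\in\{0,\pm1\}^N:\Pr(\langle y,u\rangle=t)\ge N^{-1/5}\}$$
*has at most $2^{O(m+\sqrt N)}$ elements.*

*Proof.* The claim is trivial for bounded $N$. For $\theta\in[0,2\pi]$, put
$$s=\frac{\sin^2(2\theta)}{64(1+\ln N)},\qquad p=\frac1{1-s},\qquad q=\frac1{1-10s}.$$
Give $\{0,\pm1\}$ the counting measure and $\{\pm1\}$ the uniform probability measure. We claim that complex functions $f,g$ on these two sets satisfy
$$\Big|\mathbb E_x\sum_yf(y)g(x)e^{i\theta xy}\Big|\le e^{1/N}\|f\|_p\|g\|_q.\tag{13}$$

Normalise $\|f\|_1=\|g\|_1=1$, so the left side is at most one. Let $S=-\sum|f|\ln|f|\le\ln3$. Jensen's inequality gives
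$$\|f\|_p\ge e^{-sS},\qquad\|g\|_q\ge\exp\big(10s\,\mathbb E|g|\ln|g|\big)\ge1.$$
If $\min|g|\le1/2$, then $\mathbb E|g|\ln|g|\ge0.13$. The product of the norms is then at least one, which proves (13) in this case.

Otherwise, let $b\ge\eta$ be the two largest values of $|f|$. The corresponding terms of $\sum_yf(y)e^{i\theta xy}$ have relative phase $\omega_x=\omega+xj\theta$, for some $\omega$ and $j\in\{\pm1,\pm2\}$. We have
$$|b+\eta e^{i\omega_x}|\le b+\eta-\tfrac\eta2(1-\cos\omega_x),\qquad
\mathbb E_x(1-\cos\omega_x)\ge1-|\cos j\theta|\ge\tfrac18\sin^2(2\theta).$$
Since $|g|>1/2$, the left side of (13) is at most $1-\eta\sin^2(2\theta)/32$.

To bound $S$, use $r\ln(1/r)\le r\ln N+1/(eN)$ for the two smaller masses, and $b\ln(1/b)\le1-b\le2\eta$ for the largest. This gives $S\le2\eta(1+\ln N)+1/N$. Thus $sS\le\eta\sin^2(2\theta)/32+1/N$, and (13) follows.

Inequality (13) bounds an operator from $\ell^p$ to $L^{q^*}$, where $q^*$ is the exponent conjugate to $q$. Since $p\le2\le q^*$, Minkowski's inequality shows that its $N$-fold tensor power has norm at most $e$. Apply this to the indicators of $\mathcal Y$ and $A$. For independent uniform $y\in\mathcal Y$ and $u\in A$,
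$$|\mathbb Ee^{i\theta\langle y,u\rangle}|\le e\,\big(|\mathcal Y|\,2^{-10m}\big)^{-s}.$$
If $|\mathcal Y|\ge2^{10m}e^{\sqrt N}$, Fourier inversion gives
$$N^{-1/5}\le\Pr(\langle y,u\rangle=t)\le\frac e{2\pi}\int_0^{2\pi}\exp\Big(-\frac{\sqrt N\sin^2(2\theta)}{64(1+\ln N)}\Big)d\theta=O\big(N^{-1/4}\sqrt{\log N}\big).$$
This is impossible for large $N$. ∎

*Proof of Lemma 3.6.* Suppose $\rho(\Delta)\ge2^{-m}$, and let $r$ be the rank of $\Delta$. The solutions of $\Delta^\top u=t$ lie in an affine subspace of dimension $N-r$, so $r\le\min(m,a)$. We encode $\Delta$ through a basis $y_1,\dots,y_r$ chosen from its columns.

The positions of the basis columns take $a$ bits. Given the basis, each other column has at most $3^r$ possibilities. These choices take $O(ma)$ bits in total.

To encode the basis, choose integers $t_1,\dots,t_r\in[-N,N]$ such that the nested sets
$$A_0=Q,\qquad A_j=\{u\in A_{j-1}:\langle y_j,u\rangle=t_j\}$$
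all have density at least $2^{-m}$. Call $j$ *expensive* if $|A_j|/|A_{j-1}|<N^{-1/5}$. At most $5m/\log N$ indices are expensive. Recording the $t_j$ and the expensive indices takes $O(m\log N)$ bits.

Write each expensive $y_j$ in full, at a total cost of $O(mN/\log N)$ bits. Every other $y_j$ belongs to the set in Lemma A.1 determined by $A_{j-1}$ and $t_j$, which the decoder already knows. These columns take
$$O\big(r(m+\sqrt N)\big)=O(ma+m\sqrt N)$$
bits. Since $\sqrt N+\log N=O(N/\log N)$, the whole encoding has length $O(m(a+N/\log N))$. ∎
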